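# Minimax calibration of outlier detection for high-dimensional normal data

Claude

*Autonomous unpublished manuscript*

## Summary

The minimum diagonal product estimator has a high breakdown point, but this does not make the distances computed from it accurate. We study $n$ normal observations in dimension $p$, of which a fraction $\varepsilon<1/2$ may be replaced arbitrarily. The largest eigenvalue of the correlation matrix is assumed negligible relative to its Frobenius norm $\tau$. We show that the minimax asymptotic error in estimating the standardized diagonal distances of almost all clean observations is $\Phi^{-1}(1/2+\varepsilon)$, the maximum bias of the univariate median. If $p=o(n\tau)$ and $\log p=o(n)$, this value is attained by a tuning-free procedure based on semidefinite programming. Its location estimator has the largest breakdown point compatible with equivariance, and given a bound on $\varepsilon$ it controls the asymptotic Type I error. An exhaustive search, which needs a bound on the rate in the eigenvalue condition, attains the same value however fast $p$ grows.

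*Some key words:* Breakdown point; Masking; Minimax bias; Minimum diagonal product estimator; Semidefinite programming.

## 1. Introduction

A distance-based outlier test needs estimates of location, of scale and of the null spread of the distances, all taken from the contaminated sample. In high dimensions the distances are tightly concentrated, so small relative errors in these estimates can invalidate the test.

Let $X_1,\ldots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors with $\Sigma$ positive definite. Write $D=\mathrm{diag}(\Sigma)$, let $R$ be the correlation matrix with largest eigenvalue $\lambda$, and put $\tau=\{\mathrm{tr}(R^2)\}^{1/2}$. Ro et al. (2015) measure outlyingness by

$$d^2(y)=(y-\mu)^{\mathrm T}D^{-1}(y-\mu),\qquad T(y)=\frac{d^2(y)-p}{2^{1/2}\tau}.$$

If $\lambda/\tau\to0$, then $T(X_i)$ is asymptotically standard normal. Their estimator $\hat\mu_{\rm MDP}$ is the mean of the $h$ observations with the smallest product of marginal variances. Their Theorem 1 gives its breakdown point as $\min(n-h+1,h-m_0)/n$, where $m_0$ is the largest number of observations tied in one coordinate. Their cut-off value is justified only for the ordinary mean and variances of a clean sample.

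Later work introduced regularized determinants (Boudt et al., 2020), ridge distances with a normal limit (Li et al., 2024), Cornish–Fisher cut-off values (Ebadi et al., 2021), and a choice of $h$ with fixed-dimensional theory (Li & Jin, 2026). Bashari et al. (2025) study conformal calibration of a given score under contamination. To our knowledge, none of these results bounds the error in $T$ when $p>n$ and a fixed fraction of the data is replaced arbitrarily.

Robust estimation of $\mu$ is much better understood. Tractable estimators go back to Diakonikolas et al. (2016) and Lai et al. (2016), and now reach breakdown point $1/2$ (Dalalyan & Minasyan, 2022; Chen et al., 2024). Such results do not by themselves calibrate $T$. For $R=I$, a Euclidean error of order $(p/n)^{1/2}$ in the variances allows an error of the same order in $T$. Moreover, $\tau$ must be estimated consistently although the contamination does not vanish.

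We strengthen the breakdown theorem to a sharp quantitative statement about the distances. Define

$$b(\varepsilon)=\Phi^{-1}(1/2+\varepsilon)\qquad(0\leqslant\varepsilon<1/2),$$

the counterpart, under replacement, of the minimax bias of the median found by Huber (1964). Suppose that $\lambda/\tau\to0$. Theorem 1 gives an estimator with maximal breakdown point whose scores have asymptotic error at most $b(\varepsilon)$ at almost all clean observations, provided that $p=o(n\tau)$ and $\log p=o(n)$. These conditions are weaker than those that Ro et al. (2015) use for clean data. Theorem 2 shows that no method has a smaller error. Theorem 3 removes the growth conditions on $p$, at the price of an exhaustive search and one tuning sequence.

## 2. Methods and properties

### 2·1. Contamination and the minimum diagonal product estimator

Let $\mathcal N_\varepsilon$ be the collection of datasets $\mathcal Y=(Y_1,\ldots,Y_n)$ for which the set of clean indices $G=\{i:Y_i=X_i\}$ has at least $(1-\varepsilon)n$ elements. As in the definition of the breakdown point, the replaced indices and the new values may depend on the whole sample.

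Limits are taken as $n\to\infty$, with $p$, $\mu$ and $\Sigma$ depending on $n$. A statement holds uniformly if its $O_{\rm p}$ and $o_{\rm p}$ terms are bounded by variables of the same order that depend only on $X_1,\ldots,X_n$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product and $[x]$ for the integer part. From now on $h=[n/2]+1$. Conditions and proofs are in the Appendix.

**Definition 1.** Scores $\hat T_1,\ldots,\hat T_n$ computed from $\mathcal Y$ have *accuracy* $b$ at contamination $\varepsilon$ if

$$\mathcal E(b)=\sup_{\mathcal Y\in\mathcal N_\varepsilon}n^{-1}\#\{i\in G:|\hat T_i-T(X_i)|>b\}\to0$$

in probability.

High-breakdown estimators are known to suffer large biases in high dimensions (Rocke, 1996; Adrover & Yohai, 2002). For the minimum diagonal product the growth rate can be found exactly.

**Proposition 1.** *Assume Conditions* B1 *and* B2*, fix $0<\varepsilon<1/2$, and put $\beta^*=-\frac12\log(1-2\varepsilon)$. Then, in probability,*

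$$p^{-1}\log\sup_{\mathcal Y\in\mathcal N_\varepsilon}\|D^{-1/2}(\hat\mu_{\rm MDP}-\mu)\|\to\beta^*.$$

*If $0<\beta<\beta^*$ and $[\varepsilon n]$ observations are replaced by $\mu+D^{1/2}(e^{\beta p},0,\ldots,0)^{\mathrm T}$, then with probability tending to one their minimum diagonal product distance is below the median distance.*

Exponentially distant outliers can therefore be masked, and a different criterion is needed.

### 2·2. Algorithm

Let $\mathcal W$ be the convex set of symmetric positive-semidefinite $n\times n$ matrices satisfying

$$0\leqslant W_{ik}\leqslant W_{ii}\leqslant1,\qquad \sum_kW_{ik}\geqslant hW_{ii},\qquad \mathrm{tr}(W)\geqslant h .$$

It contains $1_H1_H^{\mathrm T}$ whenever $|H|\geqslant h$, where $1_H$ is the indicator vector of $H$.

**Algorithm 1.** Location and scale.

*Step* 1. Let $m_j$ be the median of $y_{1j},\ldots,y_{nj}$, let $r_{lj}$ be the $l$th smallest of the $|y_{ij}-m_j|$, and put

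$$s_j=\min_{h\leqslant l\leqslant n}\frac{r_{lj}}{l/n-1/2}.$$

If some $s_j=0$, return $\tilde\mu=(m_1,\ldots,m_p)^{\mathrm T}$ and set all scores to zero. Otherwise put $u_{ij}=(y_{ij}-m_j)/s_j$ and $F_i=(u_{i1},\ldots,u_{ip},u_{i1}^2,\ldots,u_{ip}^2)^{\mathrm T}$.

*Step* 2. Minimize $\|\sum_{i,k}W_{ik}(F_i-F_k)(F_i-F_k)^{\mathrm T}\|$ over $\mathcal W$, taking the minimizer of least Frobenius norm. Put $w_i=W_{ii}/\mathrm{tr}(W)$.

*Step* 3. Compute $\bar y_j=\sum_iw_iy_{ij}$ and $v_j=\sum_iw_i(y_{ij}-\bar y_j)^2$. Let $\tilde\mu_j$ be the point of $[m_j-s_j,m_j+s_j]$ nearest to $\bar y_j$, and let $\tilde D$ be diagonal with entries $\min(v_j,s_j^2)$.

Here $v_j>0$, since $v_j=0$ would force $h$ tied values and hence $s_j=0$. The estimators are equivariant under coordinatewise affine maps. Controlling the spectral norm of a weighted covariance matrix, and applying this to quadratic features, are ideas from Diakonikolas et al. (2016). Related convex formulations appear in Steinhardt et al. (2018) and Chen et al. (2024).

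### 2·3. Distance and threshold

Standardized inner products of distinct clean observations have variance $\tau^2$. An outlier corrupts one row and one column of the matrix of these products. Estimation of $\tau$ thus resembles estimation of the edge density of a graph with corrupted nodes (Acharya et al., 2021; Chen et al., 2025), and we use a similar spectral criterion.

**Algorithm 2.** Scores.

*Step* 1. Put $g_{ik}=(Y_i-\tilde\mu)^{\mathrm T}\tilde D^{-1}(Y_k-\tilde\mu)$. Let $M_{ik}=(\pi/2)^{1/2}|g_{ik}|$ for $i\ne k$, and $M_{ii}=0$.

*Step* 2. Among the values $t=p^{1/2}(1+1/n)^l\leqslant p$ $(l=0,1,\ldots)$, let $\tilde\tau$ be the smallest minimizer of $\min_{W\in\mathcal W}\|W\circ(M-t11^{\mathrm T})\|$.

*Step* 3. Return $\tilde T_i=(g_{ii}-\mathrm{median}_k\,g_{kk})/(2^{1/2}\tilde\tau)$.

Step 3 is an additive version of the median rescaling in Ro et al. (2015). The two algorithms involve $O(n\log p)$ semidefinite programmes of size polynomial in $n$ and $p$, and neither uses $\varepsilon$.

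**Theorem 1.** (i) *At every dataset, the finite-sample breakdown point of $\tilde\mu$ is $[(n+1)/2]/n$.*

(ii) *Assume Conditions* B1 *and* B2*, fix $0\leqslant\varepsilon<1/2$, and put $\eta=(\lambda/\tau)^{1/2}+n^{-1/4}+p/(n\tau)$, so that $\eta\to0$. Uniformly over $\mathcal N_\varepsilon$,*

$$\|D^{-1/2}(\tilde\mu-\mu)\|^2=O_{\rm p}(\tau\eta),\qquad \tilde\tau/\tau=1+O_{\rm p}(\eta),$$

*and there is a number $B$, depending on $\mathcal Y$ but not on $i$, such that*

$$\frac1n\sum_{i\in G}\{\tilde T_i-T(X_i)+B\}^2=O_{\rm p}(\eta^2),\qquad |B|\leqslant b(\varepsilon)+o_{\rm p}(1).\tag{1}$$

*In particular, the scores have accuracy $b$ for every $b>b(\varepsilon)$.*

For any subset size, the breakdown point of $\hat\mu_{\rm MDP}$ is at most $[(n-m_0+1)/2]/n$, so part (i) removes the loss due to ties. That property is shared by the coordinatewise median. The substance of the theorem is (1): although $2p+1$ parameters are estimated, the contamination affects the clean scores asymptotically through a single bounded shift.

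**Corollary 1.** *In the setting of Theorem* 1(ii)*, flag $Y_i$ when $\tilde T_i>z$, with $z$ fixed. The following statements hold uniformly.*

(i) *The proportion of clean observations flagged is at most $[1-\Phi\{z-b(\varepsilon)\}]/(1-\varepsilon)+o_{\rm p}(1)$. If only $o(n)$ observations are replaced, it converges in probability to $1-\Phi(z)$.*

(ii) *With probability tending to one, every observation with $d^2(Y_i)\geqslant Cp$ is flagged, where $C$ depends only on $\varepsilon$.*

(iii) *Let $\theta_1,\ldots,\theta_n$ be nonrandom, with $\min_i\|\theta_i\|^2/\tau\to\infty$. Only $o_{\rm p}(n)$ observations of the form $Y_i=X_i+D^{1/2}\theta_i$ are left unflagged, whatever the other outliers are.*

The cut-off value $z=\Phi^{-1}\{1-\alpha(1-\varepsilon)\}+b(\varepsilon)$ therefore gives asymptotic Type I error at most $\alpha$.

### 2·4. Optimality

The constant $b(\varepsilon)$ cannot be reduced, even locally around a given correlation matrix.

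**Theorem 2.** *Fix $0<\varepsilon<1/2$ and $0\leqslant b<b(\varepsilon)$, and let $R$ be any sequence of correlation matrices satisfying Condition* B1*. There are covariance matrices $\Sigma_\pm$ with $\|R^{-1/2}\Sigma_\pm R^{-1/2}-I\|\to0$ such that, for any scores,*

$$\liminf_{n\to\infty}\ \max_\pm\ \mathrm{pr}_\pm\{\mathcal E(b)\geqslant(1-2\varepsilon)/4\}\geqslant1/2,$$

*where $\mathrm{pr}_\pm$ and the target $T$ in $\mathcal E(b)$ refer to the model $N_p(0,\Sigma_\pm)$.*

### 2·5. Refined algorithm for arbitrary growth of the dimension

Algorithm 2 uses each observation both to estimate the parameters and to evaluate a distance. This contributes the term $p/(n\tau)$ to $\eta$. To remove it we use leave-out kernels, as Chen & Qin (2010) and Park & Ayyala (2013) do for clean data.

Write $A^{(q)}$ for the set of ordered $q$-tuples of distinct elements of $A$. For a 6-tuple $S$, let $\bar y_{Sj}$ be the mean of its $j$th coordinates and put $a_{Sj}=3/\sum_{i\in S}(y_{ij}-\bar y_{Sj})^2$, with $3/0=0$. For $I=(i_1,\ldots,i_4)$ define

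$$K(i,S)=\sum_ja_{Sj}(y_{ij}-\bar y_{Sj})^2,\qquad J(I,S)=\frac12\sum_ja_{Sj}(y_{i_1j}-y_{i_2j})(y_{i_3j}-y_{i_4j}).$$

**Algorithm 3.** Scores with tuning constant $\xi$; ties are broken by a fixed rule.

*Step* 1. Let $\tau^*$ be a value $t\in[p^{1/2},p]$ that minimizes

$$\min_{|H|\geqslant h}\ \max_{A\subset H}\Big|\sum_{(I,S,S')\in A^{(16)}}\{J(I,S)J(I,S')-t^2\}\Big|.$$

*Step* 2. For $(i,k)\in H^{(2)}$, let $L_{ik}(H)$ be the average of $K(i,S)-K(k,S)$ over $S\in(H\setminus\{i,k\})^{(6)}$. Call $H$ admissible if $|H|\geqslant h$ and

$$\Delta(H)=n^{-8}\max_{A\subset H}\sum_{(i,k)\in A^{(2)}}\Big|\sum_{S\in(A\setminus\{i,k\})^{(6)}}\{K(i,S)-K(k,S)-L_{ik}(H)\}\Big|\leqslant\xi\tau^*.$$

*Step* 3. Choose admissible sets $H_1,H_2,\ldots$, each containing as many previously uncovered pairs as possible, until no new pair can be covered. Put $L_{ik}=L_{ik}(H_l)$ for the first $H_l$ containing $i$ and $k$, and $L_{ik}=0$ if there is none or if $i=k$.

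*Step* 4. Return $T_i^*=\mathrm{median}_k\,L_{ik}/(2^{1/2}\tau^*)$.

Several subsets are used because admissibility of $H$ says nothing about clean observations outside $H$.

**Theorem 3.** *Assume Condition* B1*, and choose $\xi\to0$ so that $\lambda/\tau+n^{-1/2}=o(\xi)$. For every fixed $\varepsilon<1/2$ and $b>b(\varepsilon)$, the scores $T_i^*$ have accuracy $b$.*

If $\mathrm{tr}(R^4)=O(p)$, as Ro et al. (2015) assume, then $\lambda/\tau=O(p^{-1/4})$, and $\xi=\min(n,p)^{-1/5}$ is a valid choice.

## 3. Discussion

Theorems 2 and 3 identify $b(\varepsilon)$ as the minimax error under Condition B1. It is about $0{\cdot}25$ at $\varepsilon=0{\cdot}1$ and $0{\cdot}52$ at $\varepsilon=0{\cdot}2$, and it diverges at the breakdown point $1/2$.

The results are asymptotic and assume normality; no simulations are reported. They concern all but a vanishing proportion of the clean observations, which suffices for the Type I error rate but not for familywise error control. Algorithm 3 takes exponential time and serves to establish the minimax value. We do not claim Corollary 1(ii) or (iii) for it.

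## Appendix

### Conditions

*Condition* B1. As $n\to\infty$, $\lambda/\tau\to0$.

*Condition* B2. As $n\to\infty$, $p=o(n\tau)$ and $\log p=o(n)$.

Since $\tau\geqslant p^{1/2}$, Conditions B1 and B2 follow from Conditions A2 and A3 of Ro et al. (2015), respectively. Since $\lambda\geqslant1$ and $\tau^2\leqslant\lambda p$, Condition B1 implies $p\to\infty$ and $\tau=o(p)$.

### Preliminaries

Except in the proof of Theorem 2, equivariance allows us to take $\mu=0$ and $D=I$. Put $\delta=1/2-\varepsilon$. Positive constants $c$ and $C$ depend only on $\varepsilon$, and also on $\beta$ in Proposition 1. We use four standard facts.

(F1) If $A$ is positive semidefinite, then $\|A\circ A'\|\leqslant\max_iA_{ii}\,\|A'\|$ (Horn & Johnson, 1991, § 5.5).

(F2) If $U$ and $V$ are jointly normal vectors, each standard normal, with cross-covariance $\rho I$, then for square-integrable $f$ we have $\mathrm{cov}\{f(U),f(V)\}=\sum_{l\geqslant1}c_l\rho^l$. Here the $c_l\geqslant0$ depend only on $f$ and sum to $\mathrm{var}\{f(U)\}$. This is the Hermite expansion.

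(F3) A polynomial $f$ of degree at most four in jointly normal variables satisfies $E(f^4)\leqslant C\{E(f^2)\}^2$ (Janson, 1997, Ch. 5).

(F4) If $E(V)=0$ and $u$ is a random variable with $|u|\leqslant1$, then $\|E(uV)\|^2\leqslant\|\mathrm{cov}(V)\|$, by the Cauchy–Schwarz inequality.

Let $\phi(x)=(x_1,\ldots,x_p,x_1^2-1,\ldots,x_p^2-1)^{\mathrm T}$ and $\phi_i=\phi(X_i)$. The covariance matrix $\Gamma$ of $\phi_i$ is block diagonal, with blocks $R$ and $2R\circ R$. Hence $\|\Gamma\|\leqslant2\lambda$ and $\mathrm{tr}(\Gamma^2)\leqslant5\tau^2$.

**Lemma A1.** *Let $\kappa=\|n^{-1}\sum_i\phi_i\phi_i^{\mathrm T}\|$, and let $N$ have zero diagonal and off-diagonal entries $(\pi/2)^{1/2}|X_i^{\mathrm T}X_k|-\tau$. Then $\kappa=O_{\rm p}(\tau\eta)$ and $\|N\|=O_{\rm p}(n\tau\eta)$.*

*Proof.* For a symmetric kernel $f$, let $N_f$ have zero diagonal and off-diagonal entries $f(X_i,X_k)$, and put $\bar f(x,x')=E\{f(x,X_1)f(x',X_1)\}$. In the expansion of $\mathrm{tr}(N_f^4)$, terms with four distinct indices have expectation $E\{\bar f(X_1,X_2)^2\}$. At most $2n^3$ other terms are nonzero. By Hölder's inequality,

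$$E\|N_f\|^4\leqslant n^4E(\bar f^2)+2n^3E(f^4).$$

We check that $E(\bar f^2)\leqslant C\lambda^2\tau^2$ and $E(f^4)\leqslant C\tau^4$ for two kernels, so that $\|N_f\|=O_{\rm p}(n\tau\eta)$ for both.

For $f(x,x')=\phi(x)^{\mathrm T}\phi(x')$, we have $E(\bar f^2)=\mathrm{tr}(\Gamma^4)\leqslant20\lambda^2\tau^2$ and $E(f^2)=\mathrm{tr}(\Gamma^2)$, and (F3) applies. Also $\|\phi_i\|^2$ has mean $3p$ and variance $\sum_{j,k}(24R_{jk}^4+50R_{jk}^2)\leqslant74\tau^2$. Thus $\max_i\|\phi_i\|^2\leqslant3p+O_{\rm p}(n^{1/2}\tau)$. Since $n\kappa\leqslant\max_i\|\phi_i\|^2+\|N_f\|$, the first assertion follows.

For $f(x,x')=(\pi/2)^{1/2}|x^{\mathrm T}x'|-\tau$, the fourth moment is again bounded by (F3). With $\sigma_x^2=x^{\mathrm T}Rx$,

$$\bar f(x,x')=(\pi/2)\,\mathrm{cov}(|x^{\mathrm T}X_1|,|x'^{\mathrm T}X_1|)+(\sigma_x-\tau)(\sigma_{x'}-\tau).$$

By (F2) the covariance is at most $|x^{\mathrm T}Rx'|$ in absolute value. Finally, $E\{(X_1^{\mathrm T}RX_2)^2\}=\mathrm{tr}(R^4)\leqslant\lambda^2\tau^2$ and $E\{(\sigma_{X_1}-\tau)^2\}\leqslant\mathrm{var}(X_1^{\mathrm T}RX_1)/\tau^2\leqslant2\lambda^2$. ∎

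Suppose that $\log p=o(n)$. The Dvoretzky–Kiefer–Wolfowitz inequality, a chi-squared tail bound and a union bound show that the following event has probability tending to one. In each column of the clean sample, the relative frequency of every interval is within $\delta/10$ of its standard normal probability, and $\sum_iX_{ij}^2\leqslant2n$. We work on this event whenever Condition B2 is assumed. An interval of length $\delta$ then contains at most $\delta n/2$ values of any column, so

$$\sum_ia_i(X_{ij}-x)^2\geqslant\delta^3n/8\qquad\Big(x\in\mathbb R,\ 0\leqslant a_i\leqslant1,\ \sum_ia_i\geqslant\delta n\Big).\tag{A1}$$

**Lemma A2.** *Assume Condition* B1*. If a list of $n$ numbers agrees with $T(X_1),\ldots,T(X_n)$ to within $o_{\rm p}(1)$, except in at most $\varepsilon n+o_{\rm p}(n)$ places, then its median is at most $b(\varepsilon)+o_{\rm p}(1)$ in absolute value, uniformly over such lists.*

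*Proof.* By Lyapunov's theorem, $T(X_1)$ is asymptotically standard normal, so the empirical distribution function of the $T(X_i)$ converges to $\Phi$ in probability. For $b>b(\varepsilon)$, the proportion of the list below $b$ is at least $\Phi(b)-\varepsilon-o_{\rm p}(1)$, and $\Phi(b)-\varepsilon>1/2$. The same holds for the proportion above $-b$. ∎

### Proof of Theorem 1

(i) Suppose that at most $n-h$ observations are replaced. Each column retains $h>n/2$ original values, so $m_j$ lies between the extremes of the original column. Hence $r_{hj}$ is at most the original range, and $s_j\leqslant2nr_{hj}$. Therefore $\tilde\mu$ stays bounded, and the breakdown point is at least $(n-h+1)/n=[(n+1)/2]/n$. No translation equivariant estimator exceeds this value (Lopuhaä & Rousseeuw, 1991, Theorem 2.1).

(ii) *Preliminary scales.* In each contaminated column, interval frequencies are within $\varepsilon+\delta/10<1/2$ of the normal probabilities. Let $l$ attain the minimum defining $s_j$, and write $r=r_{lj}$. The interval $[m_j-r,m_j+r]$ has normal probability greater than $l/n-1/2>0$. Thus $r>0$, and that probability exceeds $r/s_j$.

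The normal density is therefore at least $1/(2s_j)$ at some point $x$ of the interval. As the density is at most $\min\{1/2,1/(4|x|)\}$, we get $s_j\geqslant1$ and $|x|\leqslant s_j/2$. Since $r\leqslant s_j/2$, we also get $|m_j|\leqslant s_j$.

For a large enough constant $C_1$, the interval $[-C_1,C_1]$ contains at least a proportion $1/2+\delta/2$ of each column. Hence $|m_j|\leqslant C_1$ and $s_j\leqslant4C_1/\delta$. In summary,

$$\max(1,|m_j|)\leqslant s_j\leqslant C.\tag{A2}$$

*Location and scale.* Every $W\in\mathcal W$ satisfies

$$\sum_{k\in G}W_{ik}\geqslant\delta nW_{ii}\quad(i=1,\ldots,n),\qquad\sum_{i\in G}W_{ii}\geqslant\delta n.\tag{A3}$$

For all $i$ and $k$, $F_i-F_k=\Lambda\{\phi(Y_i)-\phi(Y_k)\}$, where $\Lambda$ acts on the $j$th pair of coordinates by the matrix with rows $(1/s_j,0)$ and $(-2m_j/s_j^2,1/s_j^2)$. By (A2), $\|\Lambda\|$ and $\|\Lambda^{-1}\|$ are at most $C$.

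Let $W$ be the minimizer in Algorithm 1, let $x$ be a unit vector, and put $f_i=x^{\mathrm T}\phi(Y_i)$. Comparison with the feasible matrix $1_G1_G^{\mathrm T}$ gives $\sum_{i,k}W_{ik}(f_i-f_k)^2\leqslant Cn^2\kappa$. By (A3),

$$\delta n\sum_iW_{ii}f_i^2\leqslant\sum_i\sum_{k\in G}W_{ik}f_i^2\leqslant2\sum_{i,k}W_{ik}(f_i-f_k)^2+2n\sum_{k\in G}f_k^2\leqslant Cn^2\kappa.$$

Jensen's inequality now gives $\|\sum_iw_i\phi(Y_i)\|^2\leqslant C\kappa$, that is,

$$\sum_j\{\bar y_j^2+(v_j+\bar y_j^2-1)^2\}\leqslant C\kappa.$$

By (A1) and (A3), $v_j\geqslant c$, so $\omega_j=1/\tilde D_{jj}$ lies in $[c,C]$. By (A2), the truncations in Step 3 can only move $\bar y_j$ towards $0$ and $v_j$ towards $1$. Consequently

$$|\omega_j-1|\leqslant C\min(1,|v_j-1|)\leqslant C(|v_j+\bar y_j^2-1|+|\bar y_j|),$$

and

$$\|\tilde\mu\|^2+\|\omega-1\|^2\leqslant C\kappa.\tag{A4}$$

With Lemma A1, this proves the bound on $\tilde\mu$.

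*Estimation of $\tau$.* For $i,k\in G$,

$$g_{ik}-X_i^{\mathrm T}X_k=\sum_j(\omega_j-1)X_{ij}X_{kj}-(\omega\circ\tilde\mu)^{\mathrm T}(X_i+X_k)+\sum_j\omega_j\tilde\mu_j^2 .$$

The matrix $Q=\sum_{i=1}^nX_iX_i^{\mathrm T}$ has norm at most $n\kappa$ and diagonal entries at most $2n$. The squares of the first term, summed over all $i$ and $k$, equal $(\omega-1)^{\mathrm T}(Q\circ Q)(\omega-1)$. This is at most $Cn^2\kappa^2$ by (F1) and (A4). The squares of the other two terms sum to at most $Cn\|Q\|\|\tilde\mu\|^2+Cn^2\|\tilde\mu\|^4\leqslant Cn^2\kappa^2$.

With a subscript $G$ denoting the principal submatrix, it follows that

$$\|(M-\tau11^{\mathrm T})_G\|\leqslant\Xi,\qquad\Xi=\|N\|+Cn\kappa+\tau=O_{\rm p}(n\tau\eta).$$

Some grid point lies within $\tau/n$ of $\tau$. Using it together with $1_G1_G^{\mathrm T}$ shows that the minimum in Algorithm 2 is at most $\Xi+\tau$. If $(W,\tilde\tau)$ attains the minimum, then (F1) gives

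$$|\tilde\tau-\tau|\,\|W_G\|\leqslant\|W\circ(M-\tilde\tau11^{\mathrm T})\|+\|W_G\circ(M-\tau11^{\mathrm T})_G\|\leqslant2\Xi+\tau.$$

By (A3), $\|W_G\|\geqslant1_G^{\mathrm T}W1_G/n\geqslant\delta^2n$. Thus $\tilde\tau/\tau=1+O_{\rm p}(\eta)$.

*Scores.* Let $\gamma$ stack the vectors $-2\omega\circ\tilde\mu$ and $\omega-1$, and put $c_0=\sum_j(\omega_j-1+\omega_j\tilde\mu_j^2)$. Expanding the square and using (A4),

$$\tilde d^2(x)\equiv\sum_j\omega_j(x_j-\tilde\mu_j)^2=\|x\|^2+c_0+\gamma^{\mathrm T}\phi(x),\qquad\frac1n\sum_{i=1}^n(\gamma^{\mathrm T}\phi_i)^2\leqslant C\kappa^2.\tag{A5}$$

Let $B$ be the median of the numbers $(g_{kk}-c_0-p)/(2^{1/2}\tau)$. Since $\kappa=o_{\rm p}(\tau)$, (A5) and Markov's inequality show that Lemma A2 applies to this list. Hence $|B|\leqslant b(\varepsilon)+o_{\rm p}(1)$. For $i\in G$,

$$\tilde T_i=(\tau/\tilde\tau)\{T(X_i)-B+\gamma^{\mathrm T}\phi_i/(2^{1/2}\tau)\}.$$

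As $E\{T(X_i)^2\}=1$, this proves (1). The accuracy statement follows by Markov's inequality. ∎

### Proof of Corollary 1

By (1), all but $o_{\rm p}(n)$ of the flagged clean observations satisfy $T(X_i)>z-b(\varepsilon)-o_{\rm p}(1)$. This gives the first claim in (i). For the second, apply (1) with arbitrarily small fixed $\varepsilon>0$.

By (A4), $c_0=o_{\rm p}(p)$, so the threshold for $g_{ii}$ is $p+o_{\rm p}(p)$. Part (ii) follows because $g_{ii}\geqslant c\|Y_i\|^2-C\kappa$ for every $i$.

In part (iii),

$$g_{ii}\geqslant\tilde d^2(X_i)+c\|\theta_i\|^2-2|\theta_i^{\mathrm T}X_i|-2\|\omega-1\|\,\|\theta_i\circ X_i\|-C\|\tilde\mu\|\,\|\theta_i\|.$$

We have $E\{(\theta_i^{\mathrm T}X_i)^2\}\leqslant\lambda\|\theta_i\|^2$ and $E\|\theta_i\circ X_i\|^2=\|\theta_i\|^2$. By (A4) and Markov's inequality, the three subtracted terms total at most $c\|\theta_i\|^2/2$ for all but $o_{\rm p}(n)$ indices. By (A5), the mean square over $i$ of $\tilde d^2(X_i)-\mathrm{median}_k\,g_{kk}$ is $O_{\rm p}(\tau^2)$. Since $\min_i\|\theta_i\|^2/\tau\to\infty$, the claim follows. ∎

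### Proof of Proposition 1

For $|A|\geqslant\delta n$, let $\bar X_A$ and $v_j(A)$ be the mean and marginal variances of $\{X_i:i\in A\}$, with divisor $|A|$. We have $c\leqslant v_j(A)\leqslant C$, by (A1) and $\sum_iX_{ij}^2\leqslant2n$. The average of $\phi_i$ over $A$ has squared norm at most $\kappa/\delta=o_{\rm p}(p)$. Hence, uniformly in $A$,

$$\|\bar X_A\|^2+\sum_j|\log v_j(A)|=o_{\rm p}(p).\tag{A6}$$

Let $V_j(H)$ be the marginal variances of $\{Y_i:i\in H\}$, with divisor $h$. Comparison with a clean subset shows that an optimal $H$ has $\sum_j\log V_j(H)\leqslant o_{\rm p}(p)$. With $A=H\cap G$ and $\hat\mu=\hat\mu_{\rm MDP}$,

$$V_j(H)\geqslant(|A|/h)\{v_j(A)+(\hat\mu_j-\bar X_{Aj})^2\},\qquad|A|/h\geqslant1-2\varepsilon.$$

Using (A6) and $\prod_j(1+x_j)\geqslant1+\sum_jx_j$ for $x_j\geqslant0$, we get $\log(1+c\|\hat\mu-\bar X_A\|^2)\leqslant2\beta^*p+o_{\rm p}(p)$. This is the upper bound.

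Now replace $[\varepsilon n]$ observations by $x=(e^{\beta p},0,\ldots,0)^{\mathrm T}$. If these form a proportion $a$ of $H$, then

$$V_j(H)=(1-a)\{v_j(A)+a(x_j-\bar X_{Aj})^2\}.$$

So, by (A6),

$$p\log(1-a)-o_{\rm p}(p)\leqslant\sum_j\log V_j(H)\leqslant p\log(1-a)+2\beta p+o_{\rm p}(p).$$

For $a=[\varepsilon n]/h$ the right-hand side is $2(\beta-\beta^*)p+o_{\rm p}(p)$. With probability tending to one, every optimal $H$ therefore has $a\geqslant c$, and then $\hat\mu_1\geqslant ce^{\beta p}/2$. Letting $\beta$ increase to $\beta^*$ gives the lower bound.

For an optimal $H$, we have $c\leqslant V_j(H)\leqslant C$ when $j\geqslant2$. The unscaled squared distance of $x$ is thus at most $1/a+C\|\bar X_A\|^2=o_{\rm p}(p)$. That of a clean observation is at least $c\sum_{j\geqslant2}X_{ij}^2-o_{\rm p}(p)$. By Chebyshev's inequality this exceeds $cp/2$ for all but $o_{\rm p}(n)$ indices. Since $\varepsilon<1/2$, the median distance exceeds the distance of $x$. ∎

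### Proof of Theorem 2

We use the classical device of overlapping neighbourhoods (Huber, 1964; Donoho & Liu, 1988). For fixed real $t$ and large $n$, let

$$\Sigma_t=R(I-2^{1/2}tR/\tau)^{-1},\qquad P_t=N_p(0,\Sigma_t),$$

and let $T_t$ be the standardized distance of this model. Then $dP_t/dP_0=e^{tT_0}/E_0(e^{tT_0})$. If $\lambda_l$ are the eigenvalues of $R$, Condition B1 gives

$$\log E_0(e^{tT_0})=-\frac12\sum_l\{\log(1-2^{1/2}t\lambda_l/\tau)+2^{1/2}t\lambda_l/\tau\}\to t^2/2.$$

Hence $P_t$ is contiguous to $P_0$, and $T_0\to N(t,1)$ in distribution under $P_t$. For $t>0$, the density of $P_t$ exceeds that of $P_{-t}$ exactly when $T_0$ exceeds a number tending to zero. Their total variation distance therefore tends to $2\Phi(t)-1$.

In the positive-semidefinite order, $\Sigma_t-R$ lies between two matrices of the form $\{1+o(1)\}2^{1/2}tR^2/\tau$. Also $(R^2)_{jj}\leqslant\lambda$. Thus $\|R^{-1/2}\Sigma_tR^{-1/2}-I\|\to0$, and the correlation matrix of $\Sigma_t$ has norms asymptotic to $\lambda$ and $\tau$. Uniformly in $j$,

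$$a_j\equiv1-1/(\Sigma_t)_{jj}=\{1+o(1)\}2^{1/2}t(R^2)_{jj}/\tau=o(1).$$

Under $P_0$, the variable $\sum_ja_jy_j^2$ has mean $\{1+o(1)\}2^{1/2}t\tau$ and variance at most $2\tau^2\max_ja_j^2=o(\tau^2)$. It follows that $T_t=T_0-t+o_{\rm p}(1)$ under $P_0$.

Choose $b<t<b(\varepsilon)$, and put $\Sigma_\pm=\Sigma_{\pm t}$ and $\bar P=(P_t+P_{-t})/2$. By contiguity, $T_{-t}-T_t\to2t$ in $\bar P$-probability. Maximal coupling provides independent triples $(X_i^+,X_i^-,Y_i)$ with marginals $P_t$, $P_{-t}$ and $\bar P$, such that

$$\mathrm{pr}(X_i^\pm\ne Y_i)\to\Phi(t)-1/2<\varepsilon.$$

With probability tending to one, $\mathcal Y$ lies in the neighbourhoods of both samples, and at least $2\delta n$ indices are clean for both. At all but $o_{\rm p}(n)$ of these indices the two targets differ by more than $2b$, so any score misses one of them by more than $b$. Hence, with probability tending to one, $\mathcal E(b)\geqslant\delta/2$ for at least one of the two models. ∎

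### Proof of Theorem 3

For a function $f$ of $q$ observations, define

$$\|f\|_\square=\sup_u\Big|E\Big\{f(X_1,\ldots,X_q)\prod_lu_l(X_l)\Big\}\Big|,\qquad\|f\|_n=\sup_u\Big|\mathrm{ave}\,f(X_{i_1},\ldots,X_{i_q})\prod_lu_l(X_{i_l})\Big|.$$

The suprema are over functions with $|u_l|\leqslant1$, and the average is over $\{1,\ldots,n\}^{(q)}$. The $X_i$ are almost surely distinct, so in $\|f\|_n$ the $u_l$ can be arbitrary functions of the index. The next lemma is a second-moment form of the cut-norm sampling bounds of Alon et al. (2003) and Rudelson & Vershynin (2007).

**Lemma A3.** *For $n\geqslant q$, $E\|f\|_n\leqslant\|f\|_\square+4q\{E(f^2)/[n/q]\}^{1/2}$.*

*Proof.* Put $n'=[n/q]$. The average over distinct tuples is a mixture of averages over products of $q$ disjoint blocks of size $n'$. By convexity it suffices to bound $E\,\Psi(P_1,\ldots,P_q)$, where the $P_l$ are independent empirical measures of size $n'$ and

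$$\Psi(\nu_1,\ldots,\nu_q)=\sup_u\Big|\int f\prod_lu_l\,d\nu_1\cdots d\nu_q\Big|.$$

We replace the $P_l$ one at a time by the law $P$ of $X_1$. Condition on all the measures except the $l$th. Then $\Psi=\sup_g\int|g|\,d\nu_l$, where $g$ ranges over the integrals of $f\prod_{k\ne l}u_k$ with respect to the other measures.

Let $Z_i$ be the points of $P_l$ and let $\zeta_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) give

$$E\sup_g\int|g|\,dP_l\leqslant\sup_g\int|g|\,dP+4E\sup_g\Big|\frac1{n'}\sum_i\zeta_ig(Z_i)\Big|.$$

The last supremum is at most the integral of $|n'^{-1}\sum_i\zeta_if(\ldots,Z_i,\ldots)|$ with respect to the other measures. Its unconditional expectation is at most $\{E(f^2)/n'\}^{1/2}$. Summing over the $q$ replacements proves the lemma. ∎

*The kernel $K$.* Evaluate the kernels at the clean sample. The variable $3/a_{Sj}$ is $\chi_5^2$ and independent of $\bar X_{Sj}$, so $E(a_{Sj})=1$ and $E(a_{Sj}^2)=3$. Let $\psi_S$ stack the centred vectors $(-2a_{Sj}\bar X_{Sj})_j$ and $(a_{Sj}-1)_j$. Then

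$$K(i,S)=\|X_i\|^2+c_S+f_1(i,S),\qquad f_1(i,S)=\phi_i^{\mathrm T}\psi_S,$$

where $c_S$ does not depend on $i$.

By (F1) and (F2), each diagonal block of $\mathrm{cov}(\psi_S)$ has norm at most $C\lambda$ and entries bounded by $C|R_{jk}|$. Therefore $\|\mathrm{cov}(\psi_S)\|\leqslant C\lambda$ and, since $\Gamma$ is block diagonal, $E(f_1^2)=\mathrm{tr}\{\Gamma\,\mathrm{cov}(\psi_S)\}\leqslant C\tau^2$. Applying (F4) to both factors gives $\|f_1\|_\square\leqslant C\lambda$. By Lemma A3, $\|f_1\|_n=o_{\rm p}(\xi\tau)$.

*The kernel $J$.* Write $J(I,S)=\ell(a_S)$, where $\ell(x)=\sum_jx_jU_jV_j$ and

$$U=2^{-1/2}(X_{i_1}-X_{i_2}),\qquad V=2^{-1/2}(X_{i_3}-X_{i_4})$$

are independent $N_p(0,R)$ vectors. For fixed $x$, $E\{\ell(x)^2\}=x^{\mathrm T}(R\circ R)x\leqslant\lambda\|x\|^2$. Also $E\{\ell(a_S)^2\}\leqslant3\tau^2$.

Let $f_2=\ell(a_S)\ell(a_{S'})-\tau^2$. Conditionally on the independent vectors $a_S$ and $a_{S'}$, apply the Cauchy–Schwarz inequality and (F3); this gives $E(f_2^2)\leqslant C\tau^4$. Next,

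$$\begin{aligned}f_2={}&\ell(a_S-1)\ell(a_{S'})+\ell(1)\ell(a_{S'}-1)+\mathrm{tr}\{(UU^{\mathrm T}-R)(VV^{\mathrm T}-R)\}\\&+(U^{\mathrm T}RU-\tau^2)+(V^{\mathrm T}RV-\tau^2).\end{aligned}$$

In the first term, integration over $S$ against a test function replaces $a_S-1$ by a fixed vector $x$ with $\|x\|^2\leqslant C\lambda$, by (F4). The term therefore contributes at most $E|\ell(x)\ell(a_{S'})|\leqslant C\lambda\tau$ to $\|f_2\|_\square$. The second term is treated in the same way.

For symmetric $A$, $\mathrm{var}(U^{\mathrm T}AU)\leqslant2\lambda^2\mathrm{tr}(A^2)$, so by (F4) the third term contributes at most $2\lambda^2$. The last two terms are centred, with variances at most $2\lambda^2\tau^2$. Hence $\|f_2\|_\square\leqslant C\lambda\tau$, and Lemma A3 gives $\|f_2\|_n=o_{\rm p}(\tau^2)$.

*Estimation of $\tau$.* At $H=G$ and $t=\tau$, the criterion in Step 1 is at most $n^{16}\|f_2\|_n$. For a minimizing pair $(H,\tau^*)$, take $A=H\cap G$, which has at least $\delta n$ elements. Then

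$$|A^{(16)}|\,|\tau^{*2}-\tau^2|\leqslant2n^{16}\|f_2\|_n,$$

so $\tau^*/\tau\to1$ in probability, uniformly.

*Pairwise differences.* Put $L_{ik}^0=\|X_i\|^2-\|X_k\|^2$. For every $A\subset G$,

$$n^{-8}\sum_{(i,k)\in A^{(2)}}\Big|\sum_{S\in(A\setminus\{i,k\})^{(6)}}\{K(i,S)-K(k,S)-L_{ik}^0\}\Big|\leqslant2\|f_1\|_n.\tag{A7}$$

Indeed, the summand is $f_1(i,S)-f_1(k,S)$. For fixed $k$, we have $\sum_i|\sum_Sf_1(i,S)|\leqslant n^7\|f_1\|_n$, by taking signs and indicators of $A\setminus\{k\}$ as test functions. The other part is symmetric.

Applying (A7) to $A$ and to $G$ gives $\Delta(G)\leqslant4\|f_1\|_n$. Thus, on an event of probability tending to one, $G$ is admissible for every $\mathcal Y\in\mathcal N_\varepsilon$, and also $\tau^*\leqslant2\tau$ and $\|f_1\|_n\leqslant\xi\tau$. We work on this event. For any admissible $H$, take $A=H\cap G$ in both $\Delta(H)$ and (A7). Since $|A|\geqslant\delta n$,

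$$\sum_{(i,k)\in(H\cap G)^{(2)}}|L_{ik}(H)-L_{ik}^0|\leqslant Cn^2\xi\tau.\tag{A8}$$

Let $l=\lceil\xi^{-1/2}\rceil$. Because $G$ is admissible, each of the first $l$ chosen sets covers at least as many new pairs as there are clean pairs left uncovered after $l$ steps. At most $n^2/l$ clean pairs are therefore left uncovered, and none if the algorithm stops earlier. Summing (A8) over these sets and applying Markov's inequality shows that $|L_{ik}-L_{ik}^0|\leqslant\xi^{1/4}\tau$ for all but $C\xi^{1/4}n^2$ clean pairs.

*Scores.* Apart from at most $C\xi^{1/8}n$ indices, each $i\in G$ has at most $\xi^{1/8}n$ exceptional partners $k\in G$. For such $i$, Lemma A2 applies to the list $T(X_i)-L_{ik}/(2^{1/2}\tau)$ $(k=1,\ldots,n)$ and gives

$$|(\tau^*/\tau)T_i^*-T(X_i)|\leqslant b(\varepsilon)+o_{\rm p}(1),$$

uniformly in $i$ and $\mathcal Y$. Since $\tau^*/\tau\to1$ and $n^{-1}\sum_iT(X_i)^2=O_{\rm p}(1)$, the theorem follows. ∎
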